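# Beyond π²/6: the exact price of accumulating synthetic data in convex regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a model is repeatedly refit on real data pooled with the synthetic data generated by all of its predecessors. For ordinary least squares, the risk grows by a factor of at most $\pi^2/6$, and the same factor holds asymptotically in regular parametric models. We determine what replaces this law for least squares with an arbitrary convex constraint or penalty. Let $R(t)$ be the risk of the method when it is given $t$ times as much real data. Under Gaussian noise, in any dimension and after any number of generations, we prove that the risk is at most $\tau^2\int_1^\infty R(t)\,dt/t$, where $\tau=1.8600\ldots$ is the Theodorus constant. The factor $\tau^2\approx 3.46$ is optimal, and the Lasso attains it in the sparse limit. We also find the optimal constant for each finite number of generations, and show that it becomes $4$ when batch sizes are arbitrary. The dependence on the learning curve cannot be improved: for every admissible curve, some convex constraint matches the bound up to a universal factor. In particular, $T$ generations inflate the risk by a factor of order $\log T$ in the worst case.

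## 1 Introduction

Training sets now routinely contain the outputs of earlier models. A model fit to such data produces further data, which is used to fit the next model, and so on. Write $\theta^*$ for the parameter behind the real data, $\widehat\theta_1$ for the model fit to real data alone, and $\widehat\theta_T$ for the model in generation $T$. The basic question is how the risk

$$\mathcal E_T:=\mathbb E\|\widehat\theta_T-\theta^*\|^2 \tag{1}$$

compares with what the same method achieves on real data. Progressive deterioration over the generations is known as *model collapse* [1, 21].

### 1.1 Guarantees for recursive training

When each generation discards the older data, the risk of linear regression grows linearly in $T$ [11]. Gerstgrasser et al. [14] showed that keeping all past data changes the picture. For ordinary least squares with a design that is reused across generations, they proved that the risk is multiplied by

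$$\sum_{k=1}^T\frac1{k^2}\le\frac{\pi^2}{6}. \tag{2}$$

Dey and Donoho [10] showed that this factor is universal for asymptotically linear estimators in exponential families, in the limit of large samples. Barzilai and Shamir [2] gave non-asymptotic bounds for maximum likelihood under classical regularity conditions, along with examples in which a consistent estimator collapses. Other work treats Gaussian and kernel density estimation [15, 22], ridge regression and interpolation with a supply of fresh real data [13], and interacting learners [23].

These results concern estimators that are linear in the responses, or models that are regular or explicitly solvable. They leave open what happens for the main tools of high-dimensional and nonparametric statistics, such as the Lasso, nuclear norm regularization and shape-constrained regression. These estimators are non-linear and non-smooth, and their bias is often larger than their standard deviation. Each generation inherits the bias of its predecessors and adds its own. Does accumulation still protect them, and if so, at what price?

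### 1.2 Contributions

We answer this question, in the fixed design protocol of [14], by a bound with four properties.

(a) It covers every convex constraint and penalty, with no condition on smoothness, design or dimension.

(b) It is non-asymptotic and holds for any number of generations.

(c) It is instance-wise, involving only the risk of the same method on real data at the same $\theta^*$.

(d) It is sharp, both in its constant and in its dependence on the learning curve.

The law (2) fails for this class in two distinct ways. First, when the real-data risk decays like $1/t$, the correct worst-case constant is $3.4596\ldots$ in place of $1.6449\ldots$. Second, when it decays slowly, no constant suffices, and the worst-case inflation is of order $\log T$. Nevertheless, all polynomial rates of convergence are inherited by every generation, and $\pi^2/6$ survives as a bound on fluctuations.

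The main step of the proof compares generation $k$ with a fit to real data that has the same normalized noise vector, but a sample size of order $\sqrt k$ instead of $k$. We combine these comparisons through a weighted quadratic potential.

**Organization.** Section 2 defines the estimators, their learning curves and the training protocol, and works through the Lasso. Section 3 states the three main theorems, and Section 4 applies them to specific estimators. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Problem set-up

### 2.1 Convex regularization with fixed design

We identify a regression function with its vector $\theta\in\mathbb R^n$ of values at $n$ fixed covariates, and write $\|\cdot\|$ for the Euclidean norm. The real data is $y=\theta^*+w$ with $w\sim N(0,\Sigma)$. The covariance is arbitrary, and $\sigma^2$ denotes its largest eigenvalue. A data set of *relative size* $t>0$ is summarized by a response vector with noise covariance $\Sigma/t$. For integer $t$, this is the average of $t$ independent labelings of the design.

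Let $\mathcal P:\mathbb R^n\to(-\infty,+\infty]$ be proper, closed and convex. Given data of relative size $t$, the estimator is

$$\mathcal M_t(y):=\arg\min_{\theta\in\mathbb R^n}\Big\{\frac t2\|y-\theta\|^2+\sqrt t\,\mathcal P(\theta)\Big\}. \tag{3}$$

When $\mathcal P$ is the indicator of a closed convex set, the weight $\sqrt t$ has no effect and $\mathcal M_t$ is constrained least squares. For a penalty, this weight is the usual rule that sets the regularization level proportional to the noise level. The Lasso with design matrix $X$ corresponds to $\mathcal P(\theta)=\lambda\min\{\|\beta\|_1:X\beta=\theta\}$.

We use three standard facts [3]. The map $\mathcal M_t$ is $1$-Lipschitz. The subdifferential is monotone, meaning that $\langle v-v',\theta-\theta'\rangle\ge0$ whenever $v\in\partial\mathcal P(\theta)$ and $v'\in\partial\mathcal P(\theta')$. Finally,

$$\theta=\mathcal M_t(y)\quad\Longleftrightarrow\quad\sqrt t\,(y-\theta)\in\partial\mathcal P(\theta). \tag{4}$$

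### 2.2 Learning curves and their averages

The error on real data of relative size $t$, with normalized noise $g$, is

$$z_t(g):=\mathcal M_t\big(\theta^*+g/\sqrt t\big)-\theta^*.$$

The *learning curve* is $R(t):=\mathbb E\|z_t(w)\|^2$. Our results involve the *averaged learning curve*

$$\overline R(N):=R(N)+\int_1^N R(t)\,\frac{dt}{t},\qquad \overline R(\infty):=\int_1^\infty R(t)\,\frac{dt}t. \tag{5}$$

For a parametric curve $R(t)=R(1)/t$, we have $\overline R(N)=R(1)$ for all $N$.

Two familiar complexity measures control these quantities:

$$D:=\mathbb E\operatorname{dist}^2\big(w,\partial\mathcal P(\theta^*)\big),\qquad 
\mathcal G:=\mathbb E\sup_{x}\Big\{2\langle w,x\rangle-\|x\|^2-2\big[\mathcal P(\theta^*+x)-\mathcal P(\theta^*)\big]\Big\}.$$

For a constraint and $\Sigma=\sigma^2I$, the ratio $D/\sigma^2$ is the statistical dimension of the tangent cone at $\theta^*$. The quantity $\mathcal G$ is a localized Gaussian complexity in offset form [8, 17].

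**Lemma 1 (Shape of the learning curve).**

*(a) For each $g$, the function $t\mapsto\|z_t(g)\|$ is non-increasing, and $t\mapsto\sqrt t\,\|z_t(g)\|$ is non-decreasing.*

*(b) If $\partial\mathcal P(\theta^*)\ne\emptyset$, then $tR(t)\le D$ for all $t$.*

*(c) If $\mathcal P(\theta^*)<\infty$, then $\overline R(\infty)\le\mathcal G$.*

Parts (a) and (b) are known properties of proximal maps [3, 7, 19]. The appendix gives short proofs of all three parts.

Set $\varphi(t):=tR(t)$, which is non-decreasing by part (a). The substitution $t=1/(1-v)$ gives

$$\overline R(N)=\int_0^1\varphi\Big(\min\Big\{N,\frac1{1-v}\Big\}\Big)\,dv. \tag{6}$$

Hence $\overline R(N)$ increases from $R(1)$ to $\overline R(\infty)$ as $N$ grows.

### 2.3 Training on accumulated data

Fix positive batch sizes $m_1=1,m_2,m_3,\ldots$, and let $N_k:=m_1+\cdots+m_k$. Let $w_1,w_2,\ldots$ be independent copies of $w$.

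> **Recursive training with accumulation.** Set $\widehat\theta_0=\theta^*$. For $k=1,2,\ldots$:
>
> (i) Generate a batch $y_k=\widehat\theta_{k-1}+w_k/\sqrt{m_k}$ from the latest model.
>
> (ii) Refit on all batches seen so far:
> $$\widehat\theta_k=\arg\min_\theta\Big\{\sum_{i=1}^k\frac{m_i}2\|y_i-\theta\|^2+\sqrt{N_k}\,\mathcal P(\theta)\Big\}=\mathcal M_{N_k}\Big(\frac1{N_k}\sum_{i=1}^km_iy_i\Big).$$

Only the first batch is real, and the learner treats all of the data alike. Note that $\mathcal E_1=R(1)$. The case of *equal batches*, $m_k\equiv1$, is the protocol of [14].

### 2.4 A simple illustration: least squares versus the Lasso

Take $\Sigma=I$ and $\mathcal P(\theta)=\lambda\|\theta\|_1$ with $\lambda=\sqrt{2\log n}$. Let $\theta^*$ have $s\ge1$ entries equal to $a>0$, and the others equal to zero.

Fix $T$ and the noise. Once $a$ is large enough, the first $T$ estimates of each non-zero coordinate are all positive. In such a coordinate, condition (4) reads $N_k\widehat\theta_k=\sum_{i\le k}m_iy_i-\lambda\sqrt{N_k}$. Subtracting consecutive equations, with $N_0=0$, gives

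$$\widehat\theta_k-\widehat\theta_{k-1}=\frac{\sqrt{m_k}}{N_k}\,w_k-\lambda\,\frac{\sqrt{N_k}-\sqrt{N_{k-1}}}{N_k}. \tag{7}$$

Ordinary least squares has only the first term. These terms are independent, so their variances add, and with equal batches we recover (2). The shrinkage terms all have the same sign, so they add before being squared. With equal batches their sum is $-\lambda\tau_T$, where

$$\tau_T:=\sum_{k=1}^T\frac{\sqrt k-\sqrt{k-1}}k=\frac1{\sqrt T}+\sum_{k=1}^{T-1}\frac1{(k+1)\sqrt k}. \tag{8}$$

This sequence increases to $\tau=\sum_{k\ge1}\frac1{(k+1)\sqrt k}=1.860025\ldots$, the constant associated with the spiral of Theodorus [9].

| $T$ | 1 | 2 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $\sum_{k\le T}k^{-2}$ | 1 | 1.25 | 1.46 | 1.55 | 1.63 | 1.64 |
| $\tau_T^2$ | 1 | 1.46 | 2.04 | 2.40 | 3.10 | 3.46 |

A standard normal variable $Z$ satisfies $\mathbb E(|Z|-\lambda)_+^2\le e^{-\lambda^2/2}=1/n$. Lemma 1(b) and (6) therefore give $R(1)\le\overline R(N_T)\le D\le s(1+\lambda^2)+1$. Combining this bound with (7) and Fatou's lemma yields

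$$\liminf_{n\to\infty}\ \liminf_{a\to\infty}\ \frac{\mathcal E_T}{\overline R(N_T)}\ \ge\ \Big(\sum_{k=1}^T\frac{\sqrt{N_k}-\sqrt{N_{k-1}}}{N_k}\Big)^2. \tag{9}$$

Thus the Lasso exceeds the factor $\pi^2/6$ within five generations.

## 3 Analysis and sharp guarantees

This section contains three results.

- Theorem 1 bounds the risk of each generation by the averaged learning curve, and shows that the Lasso example is extremal.
- Theorem 2 shows that the averaged curve cannot be replaced by a functional of smaller order.
- Theorem 3 controls all generations at once, with high probability.

### 3.1 Bounding the risk of each generation

**Theorem 1 (Sharp risk bound).** *Consider any dimension $n$, covariance $\Sigma$, vector $\theta^*$, proper closed convex function $\mathcal P$, and integer $T\ge1$.*

*(a) With equal batches,*

$$\mathcal E_T\ \le\ \tau_T^2\,\overline R(T)\ \le\ \tau^2\int_1^\infty R(t)\,\frac{dt}t. \tag{10}$$

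*For each $T$, the constant $\tau_T^2$ is the smallest possible. This remains so if $\mathcal P$ is restricted to $\ell_1$-penalties, or to indicators of convex cones.*

*(b) With arbitrary batch sizes, $\mathcal E_T\le4\,\overline R(N_T)$. No smaller constant is valid for all $T$ and all batch sizes.*

The proof is in Section 5.1. We add two comments.

**What non-expansiveness alone gives.** With equal batches, the Lipschitz property of $\mathcal M_k$ and the triangle inequality yield

$$\sqrt{\mathcal E_T}\le\sqrt{R(T)}+\sum_{k<T}\frac{\sqrt{R(k)}}{k+1}.$$

This matches (10) when the curve is exactly parametric. For a flat curve, however, it gives an inflation of order $\log^2T$, whereas (10) gives $\log T$. The improvement relies on the scaling in (3). If the penalty had weight $t$ in place of $\sqrt t$, the shrinkage terms in (7) would sum to $-\lambda\sum_{k\le T}1/k$, and the order $\log^2T$ would be attained.

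**Other noise distributions.** The proof establishes an inequality for every realization of the noise. Gaussianity is used only to ensure that each vector

$$g_k:=\frac1{\sqrt{N_k}}\sum_{i=1}^k\sqrt{m_i}\,w_i \tag{11}$$

has the law of $w$. The upper bounds therefore hold for arbitrary square-integrable noise vectors, even ones that depend on earlier models, once $R(t)$ is replaced by $\max_{k\le T}\mathbb E\|z_t(g_k)\|^2$. This covers, for example, binary labels drawn from the fitted probabilities.

### 3.2 Necessity of the averaged learning curve

Call a function $\rho:[1,T]\to(0,\infty)$ *admissible* if $\rho(t)$ is non-increasing and $t\rho(t)$ is non-decreasing. By Lemma 1, every non-zero learning curve is admissible. Define $\overline\rho(T)$ as in (5).

**Theorem 2 (Matching lower bound).** *There is a universal constant $c>0$ such that the following hold for equal batches and every $T\ge1$.*

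*(a) For every admissible $\rho$, there are a closed convex constraint set containing $\theta^*$ and a covariance $\Sigma=\sigma^2I$ such that*

$$R(t)\le\rho(t)\quad\text{for all }t\in[1,T],\qquad\text{and}\qquad\mathcal E_T\ge c\,\overline\rho(T).$$

*(b) There is a problem of the same kind with $\mathcal E_T\ge c\,(1+\log T)\,\mathcal E_1$, in which $\mathcal E_1/(n\sigma^2)$ lies between $1/(402T)$ and $1/(200T)$.*

The proof is in Section 5.3. Its building block is the convex hull of two high-dimensional unit balls that lie in orthogonal subspaces and are far apart. The truth is the center of one ball. The cross-sections between the balls all have the same Gaussian width, so the first fit has almost no bias along the axis joining them. However, the intermediate cross-sections let the estimator fit the noise with a shorter vector. This creates a weak pull toward the middle, which acts in the same direction in every generation. The use of the widths of cross-sections to control the bias of least squares goes back to Chatterjee [8].

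### 3.3 Bounding the whole trajectory

**Theorem 3 (Uniform deviation bound).** *With equal batches, for any $T\in\{1,2,\ldots,\infty\}$ and $x>0$, we have*

$$\sup_{k\le T}\|\widehat\theta_k-\theta^*\|\le3\sqrt{\overline R(T)}+2\sigma(1+\sqrt x)\qquad\text{with probability at least }1-e^{-x}.$$

*Moreover, $\operatorname{Var}\langle v,\widehat\theta_k\rangle\le\frac{\pi^2}6\sigma^2\|v\|^2$ for every $k$ and every $v\in\mathbb R^n$.*

The proof is in Section 5.5. The deviation term depends on neither the dimension nor the number of generations.

### 3.4 Combining the results

**Corollary 1.** *With equal batches, the following bounds hold for every $T$.*

*(a) We have $\mathcal E_T\le3.46\,(1+\log T)\,\mathcal E_1$.*

*(b) If $R(t)\le\sum_jA_jt^{-\beta_j}$ for all $t\ge1$, with $A_j\ge 0$ and $\beta_j>0$, then $\mathcal E_T\le3.46\sum_jA_j/\beta_j$.*

*(c) Under the respective conditions of Lemma 1, $\mathcal E_T\le3.46\,D$ and $\mathcal E_T\le3.46\,\mathcal G$.*

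*(d) Consider a constraint set containing $\theta^*$, with $\Sigma=\sigma^2I$. If $\varepsilon:=\mathcal E_1/(n\sigma^2)>0$, then*

$$\frac{\mathcal E_T}{n\sigma^2}\le3.46\,\varepsilon\Big(1+\log\frac1\varepsilon\Big).$$

Parts (a) to (c) follow by inserting Lemma 1, or the assumed bound on $R$, into (10). For part (d), we have $0\in\partial\mathcal P(\theta^*)$, so that $D\le n\sigma^2$. Hence $R(t)\le n\sigma^2\min\{\varepsilon,1/t\}$, and we integrate this bound.

By Theorem 2(b), the logarithms in (a) and (d) cannot be removed. Part (d) shows that, at a fixed noise level, *consistency of the first generation implies consistency uniformly over all generations* for every convex constraint. The analogous implication is false for general maximum likelihood estimators [2].

## 4 Some examples

Throughout this section, batches are equal and $\Sigma=\sigma^2I$.

### 4.1 Isotonic regression

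Let the constraint set be the cone of non-decreasing sequences, and let $\theta^*$ be such a sequence with range $V$. Zhang [24] proved that the risk, divided by $n$, is at most a universal constant times $(\sigma^2V/n)^{2/3}+\sigma^2\log(en)/n$. We apply this result at noise variance $\sigma^2/t$ and use Corollary 1(b). For a universal constant $C$, this gives

$$\sup_{T\ge1}\frac{\mathcal E_T}n\le C\Big\{\Big(\frac{\sigma^2V}n\Big)^{2/3}+\frac{\sigma^2\log(en)}n\Big\}.$$

If $\theta^*$ has $s$ constant pieces, then $R(t)\le\sigma^2s\log(en/s)/t$ by a result of Bellec [4]. Hence $\sup_T\mathcal E_T\le3.46\,\sigma^2s\log(en/s)$. The adaptive rate is thus inherited by all generations, although the models that generate the synthetic data may have many more than $s$ pieces.

### 4.2 The constrained Lasso with an arbitrary design

Let $X\in\mathbb R^{n\times p}$ have columns of norm at most $\sqrt n$. Consider the constraint set $\{X\beta:\|\beta\|_1\le r\}$, and suppose that it contains $\theta^*$. Then $\mathcal G\le2r\,\mathbb E\|X^\top w\|_\infty\le2r\sigma\sqrt{2n\log(2p)}$. By Corollary 1(c),

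$$\sup_{T\ge1}\frac{\mathcal E_T}n\le7r\sigma\sqrt{\frac{2\log(2p)}n}.$$

No restricted eigenvalue condition is needed, and $p$ may be much larger than $n$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Fix $T$. For $k\le T$, define

$$x_k:=\widehat\theta_k-\theta^*,\qquad u_k:=\frac1{N_k}\sum_{i=1}^km_ix_{i-1},\qquad h_k:=\frac1{\sqrt{N_k}},$$

where $x_0=0$. The vector $u_k$ is the error that earlier models have placed in the training pool. With $g_k$ as in (11), the protocol reads

$$x_k=\mathcal M_{N_k}(\theta^*+u_k+h_kg_k)-\theta^*,\qquad u_{k+1}=u_k+\gamma_k(x_k-u_k), \tag{12}$$

where $u_1=0$ and $\gamma_k:=m_{k+1}/N_{k+1}$ for $k<T$. We set $\gamma_T:=1$, so that $u_{T+1}=x_T$. The sequence $(u_k)$ is a noisy version of the averaged iteration of Mann [18].

The first lemma compares one step of (12) with a fit to real data of a smaller size $t$.

**Lemma 2 (One-step inequality).** *Let $b,h>0$ and $\gamma\in(0,1]$, and suppose that $t$ satisfies*

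$$h^2\le\frac1t\le h^2+(2-\gamma)\,bh. \tag{13}$$

*For any $u,g\in\mathbb R^n$, the vector $x:=\mathcal M_{1/h^2}(\theta^*+u+hg)-\theta^*$ satisfies*

$$\frac{\|u+\gamma(x-u)\|^2}{b+\gamma h}\le\frac{\|u\|^2}b+\gamma h\,t\,\|z_t(g)\|^2. \tag{14}$$

To sum these inequalities, we need suitable weights.

**Lemma 3 (Choice of weights).** *Let $B=\tau_T$ in the setting of part (a) of the theorem, and $B=2$ in the setting of part (b). There are numbers $0=b_1<b_2<\cdots<b_{T+1}=B$ such that, for all $k\le T$,*

$$b_{k+1}\ge b_k+\gamma_kh_k\qquad\text{and}\qquad1-\frac{b_k}B\le h_k^2+(2-\gamma_k)\,b_kh_k. \tag{15}$$

Both lemmas are proved in Section 5.2.

**Upper bounds.** Define

$$t_k:=\min\Big\{N_k,\ \frac1{1-b_k/B}\Big\},\qquad Q_k:=(b_{k+1}-b_k)\,t_k\,\|z_{t_k}(g_k)\|^2.$$

For $2\le k\le T$, the second condition in (15) shows that $(b_k,h_k,\gamma_k,t_k)$ satisfies (13). Lemma 2 and the first condition in (15) then give

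$$\frac{\|u_{k+1}\|^2}{b_{k+1}}\le\frac{\|u_k\|^2}{b_k}+Q_k.$$

For $k=1$, we have $t_1=h_1=1$, $u_2=\gamma_1z_1(g_1)$ and $b_2\ge\gamma_1$, so that $\|u_2\|^2/b_2\le Q_1$. Summing over $k$, we obtain for every realization of the noise

$$\max_{k\le T+1}\|u_k\|^2\le B\sum_{k=1}^TQ_k. \tag{16}$$

Each $g_k$ has the law of $w$, so $\mathbb EQ_k=(b_{k+1}-b_k)\,\varphi(t_k)$. For $v\in[b_k/B,\,b_{k+1}/B)$ we have $t_k\le\min\{N_T,1/(1-v)\}$. Since $\varphi$ is non-decreasing, the representation (6) yields $\sum_k\mathbb EQ_k\le B\,\overline R(N_T)$. Therefore

$$\mathbb E\max_{k\le T+1}\|u_k\|^2\le B^2\,\overline R(N_T). \tag{17}$$

As $u_{T+1}=x_T$, this proves the upper bounds in both parts.

**Optimality for penalties.** With equal batches, the right side of (9) equals $\tau_T^2$. For part (b), the sum in (9) is $1$ plus a Riemann sum for $\int_1^{\sqrt{N_T}}v^{-2}\,dv$. It tends to $2$ as the synthetic batches become small and $N_T\to\infty$.

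**Optimality for cones.** We use a family of sets on which the dynamics become deterministic in high dimension. Let $I\ni0$ be a closed interval, let $r,r'$ be affine functions that are non-negative on $I$, and set

$$\mathcal C_d:=\big\{(s,f,f')\in I\times\mathbb R^d\times\mathbb R^d:\ \|f\|\le r(s),\ \|f'\|\le r'(s)\big\}. \tag{18}$$

Take $\theta^*=0$, equal batches and a number $\alpha>0$. The *limit trajectory* $x_1^\circ,\ldots,x_T^\circ$ is obtained by running the protocol on $\mathcal C_T$ with the deterministic noise $w_k=(0,\alpha e_k,\alpha e_k)$, where $e_1,\ldots,e_T$ is the standard basis. Write $x_k^\circ=(s_k,f_k,f_k')$, and write $(\bar s_k,\bar f_k,\bar f_k')$ for the corresponding pool error $u_k$. Define

$$\nu_k:=\frac\alpha{\sqrt k},\qquad\omega_k:=\frac{e_1+\cdots+e_k}{\sqrt k},\qquad A_k:=\|\bar f_k+\nu_k\omega_k\|,\qquad A_k':=\|\bar f_k'+\nu_k\omega_k\|.$$

**Lemma 4 (High-dimensional limit).**

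*(a) Consider the constraint $\mathcal C_d$ with $\Sigma=(\alpha^2/d)I$. As $d\to\infty$, we have $R(1)\to\|x_1^\circ\|^2$ and $\liminf\mathcal E_T\ge s_T^2$.*

*(b) The number $s_k$ minimizes over $I$ the function*

$$s\mapsto(s-\bar s_k)^2+\big(A_k-r(s)\big)_+^2+\big(A_k'-r'(s)\big)_+^2. \tag{19}$$

*The vector $f_k$ is a non-negative multiple of $\bar f_k+\nu_k\omega_k$, whose entries are all non-negative. Moreover, $A_k\ge\nu_k$ and $A_k'\ge\nu_k$.*

Apply the lemma with $I=[0,\infty)$, $r(s)=\delta s$, $r'\equiv0$ and $\alpha=1/\delta$, where $\delta>0$. Then $\mathcal C_d$ is a cone with apex $\theta^*$, so $R(t)=R(1)/t$ and $\overline R(T)=R(1)$. Since $x_1^\circ$ is a projection onto a cone,

$$\|x_1^\circ\|^2=\langle w_1,x_1^\circ\rangle\le\alpha\|f_1\|\le s_1\le\|x_1^\circ\|,$$

and hence $\|x_1^\circ\|\le1$. The derivative of (19) at $s_k$ is non-negative, which gives

$$s_k-\bar s_k\ge\delta(A_k-\delta s_k)\ge k^{-1/2}-\delta^2s_k.$$

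By (8), we have $k\tau_k-(k-1)\tau_{k-1}=\tau_{k-1}+\sqrt k-\sqrt{k-1}$, with $\tau_0=0$. Summing gives $\tau_k=k^{-1/2}+\frac1k\sum_{j<k}\tau_j$. Induction on $k$ then shows that $s_k\ge\tau_k/(1+\delta^2)^k$. Letting $d\to\infty$ and then $\delta\to0$, we conclude that no constant below $\tau_T^2$ is valid for cones. ∎

### 5.2 Auxiliary lemmas for Theorem 1

#### 5.2.1 Proof of Lemma 2

We add a multiple of a monotonicity inequality to the target inequality and complete a square. This way of certifying a potential function is familiar from the analysis of first-order methods [12, 16, 20].

Write $z=z_t(g)$ and $\xi=\sqrt t\,z$. By (4),

$$g-\frac{x-u}h\in\partial\mathcal P(\theta^*+x)\qquad\text{and}\qquad g-\xi\in\partial\mathcal P(\theta^*+z).$$

The noise $g$ cancels when we subtract these subgradients. With $\eta:=x-u-h\xi$, monotonicity gives $\langle\eta,x-z\rangle\le0$.

Set $v:=u-b\xi$ and $c:=t^{-1/2}-h\ge0$. Then $x-z=v+(b-c)\xi+\eta$, so that

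$$\langle\eta,v\rangle+(b-c)\langle\eta,\xi\rangle+\|\eta\|^2\le0. \tag{20}$$

The upper bound in (13) can be written as

$$c\,(2h+c)\le(2-\gamma)\,bh. \tag{21}$$

In particular $2hc<2hb$, so $c<b$.

Let $\Delta:=\gamma h$. We have $u+\gamma(x-u)=u+\Delta\xi+\gamma\eta$, along with the identity

$$(b+\Delta)\Big(\frac{\|u\|^2}b+\Delta\|\xi\|^2\Big)=\|u+\Delta\xi\|^2+\frac\Delta b\|v\|^2.$$

Since $u+\Delta\xi=v+(b+\Delta)\xi$, the claim (14) is equivalent to

$$2\langle\eta,v\rangle+2(b+\Delta)\langle\eta,\xi\rangle+\gamma\|\eta\|^2\le\frac hb\|v\|^2. \tag{22}$$

Let $\kappa:=(b+\Delta)/(b-c)\ge1$. Multiplying (20) by $2\kappa$, we find that the left side of (22) is at most

$$-2(\kappa-1)\langle\eta,v\rangle-(2\kappa-\gamma)\|\eta\|^2\le\frac{(\kappa-1)^2}{2\kappa-\gamma}\,\|v\|^2.$$

It remains to check that $b(\kappa-1)^2\le h(2\kappa-\gamma)$. Direct expansion gives

$$\begin{aligned}(b-c)^2\big[h(2\kappa-\gamma)-b(\kappa-1)^2\big]&=h(b-c)\big[(2-\gamma)b+\gamma(2h+c)\big]-b(c+\gamma h)^2\\&=(b+\gamma h)\big[(2-\gamma)bh-c(2h+c)\big].\end{aligned}$$

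The last expression is non-negative by (21). ∎

#### 5.2.2 Proof of Lemma 3

**Equal batches.** Set $b_k:=\tau_k-h_k$ for $k\le T$. By (8), the first condition in (15) holds with equality. For the second condition, there are three cases.

If $k=1$, both sides equal $1$.

If $k=T$, the left side is $h_T/\tau_T$ and the right side is $h_T\tau_T$. The condition holds because $\tau_T\ge1$.

Now let $2\le k<T$. For $i\ge2$ we have $(\sqrt i-\sqrt{i-1})/i\le h_{i-1}-h_i$. Hence $B\le\tau_k+h_k=b_k+2h_k$, and

$$1-\frac{b_k}B\le\frac{2h_k}{\tau_k+h_k}.$$

The right side of the second condition equals $h_k\big(\tau_k+(1-\gamma_k)b_k\big)$. So it suffices to show that $(\tau_k+h_k)\big(\tau_k+(1-\gamma_k)b_k\big)\ge2$. Since $\gamma_k\le1/3$ and $\tau_k\ge\tau_2>1.2$, this product is at least

$$\tau_k^2+\tau_k\big(h_k+\tfrac23b_k\big)\ge\tfrac53\tau_k^2>2.$$

**Arbitrary batches.** Set $b_k:=2-2h_k$ for $k\le T$. For $k<T$ we have $\gamma_k=1-h_{k+1}^2/h_k^2$, so $\gamma_kh_k\le2(h_k-h_{k+1})=b_{k+1}-b_k$. Also $b_T+h_T\le2$. This gives the first condition. The second follows from

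$$1-b_k/2=h_k\le h_k(2-h_k)=h_k^2+b_kh_k. \qquad∎$$

#### 5.2.3 Proof of Lemma 4

To project a point onto $\mathcal C_d$, first fix $s$. The best choice of each vector component is then its radial projection onto the ball of radius $r(s)$ or $r'(s)$. Minimizing the remaining squared distance over $s$ gives (19). By induction on $k$, all entries of $f_k,f_k',\bar f_k,\bar f_k'$ are non-negative. This implies $A_k,A_k'\ge\nu_k$, and proves part (b).

For part (a), let $d\ge T$. Let $F,F'\in\mathbb R^{d\times T}$ have as columns the two vector components of $w_1,\ldots,w_T$. Take polar decompositions $F=U(F^\top F)^{1/2}$ and $F'=U'(F'^\top F')^{1/2}$, where $U$ and $U'$ have orthonormal columns. By the description above, the isometry $(s,f,f')\mapsto(s,Uf,U'f')$ carries projections onto $\mathcal C_T$ to projections onto $\mathcal C_d$. The trajectory in $\mathcal C_d$ is therefore the isometric image of a trajectory in $\mathcal C_T$. The latter is driven by the same scalar noise, and by the columns of $(F^\top F)^{1/2}$ and $(F'^\top F')^{1/2}$.

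As $d\to\infty$, the scalar noise tends to zero and both matrices tend to $\alpha I_T$, in probability. The trajectory is continuous in the noise, so $\|x_k\|\to\|x_k^\circ\|$ in probability. Fatou's lemma gives the claim for $\mathcal E_T$. The claim for $R(1)$ follows by uniform integrability, since $\|x_1\|\le\|w_1\|$ and $\mathbb E\|w_1\|^4$ is bounded in $d$. ∎

### 5.3 Proof of Theorem 2

We first treat curves that are flat up to a size $\ell$ and parametric afterwards.

**Lemma 5 (Building block).** *Let $1\le\ell\le T$ be integers. For every sufficiently large integer $J$, there is a closed convex set containing $\theta^*=0$, in a dimension $n\in[800\ell J,\,803\ell J]$, such that with $\Sigma=I/J$,*

$$2\le R(1)\le4,\qquad R(t)\le803\min\{1,\ell/t\}\ \ \text{for }t\ge1,\qquad\mathcal E_T\ge\frac{1+\log\ell}{256}.$$

The proof is in Section 5.4. Part (b) of the theorem is the case $\ell=T$.

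For part (a), we express $\rho$, up to constant factors, as a mixture of the curves $\min\{1,\ell/t\}$. We use the standard device of a concave majorant [5]. Let

$$\psi(t):=\min_{\ell\in\{1,\ldots,T\}}\rho(\ell)\,(\ell+t).$$

This function is concave, increasing and positive on $[0,\infty)$. Admissibility gives $\psi(k)\ge k\rho(k)$ for each integer $k\in[1,T]$: use $\ell\rho(\ell)\ge k\rho(k)$ when $\ell\ge k$, and $\rho(\ell)\ge\rho(k)$ when $\ell\le k$.

Put $\psi_0:=0$, $\psi_k:=\psi(k)$ for $1\le k\le T$, and $\psi_{T+1}:=\psi_T$. This sequence is concave, so the numbers $\mu_\ell:=2\psi_\ell-\psi_{\ell-1}-\psi_{\ell+1}$ are non-negative. Its linear interpolation is $\Psi(t)=\sum_{\ell=1}^T\mu_\ell\min\{t,\ell\}$. For $t\in[1,T]$ and $k=\lfloor t\rfloor$,

$$\tfrac12t\rho(t)\le k\rho(k)\le\psi_k\le\Psi(t)\le\psi(t)\le\rho(k)(k+t)\le3t\rho(t).$$

Dividing by $t$ gives

$$\tfrac12\rho(t)\le\sum_{\ell=1}^T\mu_\ell\min\{1,\ell/t\}\le3\rho(t). \tag{23}$$

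The average (5) of the curve $\min\{1,\ell/t\}$, at $N=T$, equals $1+\log\ell$. The left inequality in (23) therefore implies

$$\overline\rho(T)\le2\sum_{\ell=1}^T\mu_\ell\,(1+\log\ell). \tag{24}$$

Let $\mu$ be the smallest positive $\mu_\ell$, and set $n_\ell:=\lfloor\mu_\ell/\mu\rfloor$, so that $\mu_\ell/2\le\mu n_\ell\le\mu_\ell$. Choose one $J$ that is large enough for every $\ell\le T$. Form the Cartesian product that contains $n_\ell$ copies of the $\ell$-th block, for each $\ell$. The protocol acts separately on the factors, so both $R$ and $\mathcal E_T$ add over them.

Finally, rescale the set and the noise so that all squared errors are multiplied by $\mu/2409$. Since $2409=3\cdot803$, Lemma 5 and (23) give $R(t)\le\rho(t)$ on $[1,T]$. Lemma 5 and (24) give

$$\mathcal E_T\ge\frac1{2409\cdot512}\sum_{\ell=1}^T\mu_\ell(1+\log\ell)\ge\frac{\overline\rho(T)}{2409\cdot1024}. \qquad∎$$

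### 5.4 Auxiliary lemma for Theorem 2

We now prove Lemma 5. Set

$$H:=\sum_{k=1}^\ell\frac1k,\qquad L:=\sqrt{2H},\qquad\alpha:=20\sqrt\ell.$$

Consider the set (18) with $I=[0,L]$, $r(s)=1-s/L$ and $r'(s)=s/L$. We study its limit trajectory through the variables $p_k:=s_k/L$ and $\bar p_k:=\bar s_k/L$. They lie in $[0,1]$ and satisfy

$$\bar p_1=0,\qquad\bar p_{k+1}=\bar p_k+\frac{p_k-\bar p_k}{k+1}.$$

If $p_k<1$, the derivative of (19) at its minimizer is non-negative, which means that

$$L^2(p_k-\bar p_k)\ge(A_k'-p_k)_+-(A_k-1+p_k)_+. \tag{25}$$

**The first generation.** Here $A_1=A_1'=\alpha\ge20$, so both norm constraints are active. At $s=Lp$, the objective (19) equals

$$2\alpha^2-2\alpha+\big\{L^2p^2+(1-p)^2+p^2\big\}.$$

The term in braces equals $\|x_1^\circ\|^2$ at the minimizer, and it equals $1$ at $p=0$. Hence $\|x_1^\circ\|^2\le1$.

**Drift up to generation $\ell$.** For $k\le\ell$ we have $\nu_k\ge20$. Let $1\le j<k$. We have $\|f_j\|\le1$, $\|\bar f_j\|\le1$ and $\langle\omega_j,\omega_k\rangle=\sqrt{j/k}$. Lemma 4(b) then gives

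$$\langle f_j,\omega_k\rangle\le\frac{\langle\bar f_j+\nu_j\omega_j,\omega_k\rangle}{A_j}\le\frac1{20}+\sqrt{j/k}.$$

Since $\frac1k\sum_{j<k}\sqrt{j/k}\le\frac23$, we obtain $\langle\bar f_k,\omega_k\rangle\le\frac23+\frac1{20}$. Consequently,

$$A_k\le\nu_k+\langle\bar f_k,\omega_k\rangle+\frac{\|\bar f_k\|^2}{2\nu_k}\le\nu_k+\frac23+\frac1{20}+\frac1{40}\le\nu_k+\frac34.$$

As $A_k'\ge\nu_k$, inequality (25) yields $L^2(p_k-\bar p_k)\ge\frac14-2p_k$. With $q:=2/(L^2+2)=1/(H+1)$, this reads

$$p_k\ge(1-q)\,\bar p_k+q/8.$$

The last bound also holds if $p_k=1$. It follows that $\frac18-\bar p_{k+1}\le\big(1-\frac q{k+1}\big)\big(\frac18-\bar p_k\big)$. We iterate this inequality, and use $q(H-1)=1-2q\in[0,1]$ together with $1-e^{-v}\ge v/2$ on $[0,1]$. This gives

$$\bar p_\ell\ge\frac{1-e^{-q(H-1)}}8\ge\frac{1-2q}{16}\ge\frac1{16}-\frac1{4L^2}. \tag{26}$$

**Persistence after generation $\ell$.** The pool error $u_k$ is an average of points of $\mathcal C_T$. Hence $\|\bar f_k\|\le1-\bar p_k$ and $A_k\le\nu_k+1-\bar p_k$. If $p_k<\bar p_k$, then (25) applies, and its right side is at least $(\nu_k-1)_+-\nu_k$. Thus, for every $k$,

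$$p_k\ge\bar p_k-\frac{\min\{1,\nu_k\}}{L^2}. \tag{27}$$

Splitting the following sum at $k=400\ell$, and using $\frac1{(k+1)\sqrt k}\le\frac2{\sqrt k}-\frac2{\sqrt{k+1}}$, we find that

$$\sum_{k\ge\ell}\frac{\min\{1,\nu_k\}}{k+1}\le\log400+\frac{2\alpha}{\sqrt{400\ell}}\le8.$$

So (27) gives $\bar p_T\ge\bar p_\ell-8/L^2$ and $p_T\ge\bar p_T-1/L^2$. Combining these bounds with (26) yields $s_T\ge L/16-10/L$. Since $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, we conclude that

$$s_T^2\ge\frac H{128}-\frac54.$$

**Completing the construction.** Take $d=400\ell J$, so that $\alpha^2/d=1/J$. Use the constraint set $\mathcal C_d\times\mathbb R^{2J}$, which has dimension $n=800\ell J+2J+1$. The unconstrained factor contributes $2$ to $R(1)$. By (7) with $\lambda=0$, it contributes at least $2$ to $\mathcal E_T$.

For large $J$, Lemma 4(a) therefore gives $2\le R(1)\le4$ and $\mathcal E_T\ge H/128\ge(1+\log\ell)/256$. Lemma 1 gives $R(t)\le\min\{R(1),\,n/(Jt)\}\le803\min\{1,\ell/t\}$. ∎

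### 5.5 Proof of Theorem 3

It suffices to treat finite $T$, since the case $T=\infty$ follows by taking an increasing union of events. We use two facts about a $K$-Lipschitz function $F$ of a standard Gaussian vector [6, Theorems 3.20 and 5.6]:

$$\operatorname{Var}F\le K^2\qquad\text{and}\qquad\mathbb P(F\ge\mathbb EF+v)\le e^{-v^2/(2K^2)}\quad\text{for }v>0.$$

**Lipschitz dependence on the noise.** Consider two noise sequences $(w_k)$ and $(w_k')$, with errors $(x_k)$ and $(x_k')$. Put $S_0:=0$ and

$$S_k:=\frac1k\sum_{i=1}^k\big(\|w_i-w_i'\|+\|x_{i-1}-x_{i-1}'\|\big).$$

Since $\mathcal M_k$ is $1$-Lipschitz, we have $\|x_k-x_k'\|\le S_k$. It follows that $kS_k\le kS_{k-1}+\|w_k-w_k'\|$, and hence

$$\|x_k-x_k'\|\le\sum_{i=1}^k\frac{\|w_i-w_i'\|}i\le\frac\pi{\sqrt6}\Big(\sum_{i=1}^k\|w_i-w_i'\|^2\Big)^{1/2}.$$

Thus each $x_k$, and also $F:=\max_{k\le T}\|x_k\|$, is a $(\pi\sigma/\sqrt6)$-Lipschitz function of a standard Gaussian vector. This proves the variance bound. It also shows that $F\le\mathbb EF+2\sigma\sqrt x$ with probability at least $1-e^{-x}$.

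**The expected maximum.** Let $Z_k:=\|z_k(g_k)\|$. By (12) and the Lipschitz property, $\|x_k\|\le\|u_k\|+Z_k$. By (17), $\mathbb E\max_k\|u_k\|\le\tau\sqrt{\overline R(T)}$. Moreover, $\mathbb EZ_k\le\sqrt{R(1)}\le\sqrt{\overline R(T)}$.

The variable $Z_k$ is a $(\sigma/\sqrt k)$-Lipschitz function of a standard Gaussian vector. Integrating its tail gives $\mathbb E(Z_k-\mathbb EZ_k)_+^4\le8\sigma^4/k^2$. Therefore

$$\mathbb E\max_k\,(Z_k-\mathbb EZ_k)_+\le\Big(\sum_{k\ge1}\frac{8\sigma^4}{k^2}\Big)^{1/4}\le2\sigma.$$

Altogether $\mathbb EF\le(\tau+1)\sqrt{\overline R(T)}+2\sigma$, and $\tau+1\le3$. ∎

## 6 Discussion

For least squares with convex regularization, the worst-case cost of training on accumulated synthetic data is determined by the real-data learning curve, integrated against $dt/t$. Ordinary least squares pays $\pi^2/6$ times this integral. The worst convex regularizer pays $\tau^2$ times it, and the Lasso is such a worst case. The difference comes from shrinkage, which acts in the same direction in every generation, whereas independent noise partly cancels.

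Our analysis reuses the same covariates in each generation and measures the error on those covariates. With fresh covariates, the quadratic part of the objective changes from batch to batch, and the noise no longer cancels exactly in the proof of Lemma 2. A similar difficulty arises for losses other than the squared error. We do not know whether an instance-wise bound like (10) holds in those settings. It also remains to find the exact constant in the worst-case $\log T$ growth.

## Appendix: Proof of Lemma 1

Write $z_t=z_t(g)$. By (4), we have $g-\sqrt t\,z_t\in\partial\mathcal P(\theta^*+z_t)$.

**Part (a).** For $s<t$, monotonicity gives $\langle\sqrt t\,z_t-\sqrt s\,z_s,\ z_s-z_t\rangle\ge0$. Expanding and applying the Cauchy–Schwarz inequality yields

$$\big(\sqrt t\,\|z_t\|-\sqrt s\,\|z_s\|\big)\big(\|z_s\|-\|z_t\|\big)\ge0.$$

If either factor were negative, the other would be positive. Hence both are non-negative.

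**Part (b).** For any $v\in\partial\mathcal P(\theta^*)$, monotonicity gives $\langle g-\sqrt t\,z_t-v,\ z_t\rangle\ge0$. Hence $\sqrt t\,\|z_t\|\le\|g-v\|$. Now minimize over $v$, square and take expectations.

**Part (c).** For $a>0$, let

$$V(a):=\sup_x\big\{2\langle g,x\rangle-a\|x\|^2-2[\mathcal P(\theta^*+x)-\mathcal P(\theta^*)]\big\}.$$

The supremum is attained at $z_{a^2}$, and the choice $x=0$ shows that $V\ge0$. For $a<a'$, inserting the maximizer for $a'$ into the problem for $a$ gives $V(a)-V(a')\ge(a'-a)\|z_{a'^2}\|^2$. Summing over finer and finer partitions, we obtain $V(1)\ge\int_1^\infty\|z_{a^2}\|^2\,da$. Taking expectations, and using that $\varphi$ is non-decreasing,

$$\mathcal G\ge\int_1^\infty\frac{\varphi(a^2)}{a^2}\,da\ge\int_1^\infty\frac{\varphi(a)}{a^2}\,da=\overline R(\infty). \qquad∎$$
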